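# Detecting a small purity in a qubit state: separable measurements outperform classical communication on arbitrarily many copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement on $N$ copies of a qubit is separable if each of its operators is a product over the copies. We ask whether such measurements can determine the purity $r$ better than local measurements with classical communication (LOCC), when the direction of the Bloch vector is uniformly distributed. They can, however large $N$ is. At $r=0$, the best LOCC protocols extract asymptotically $1/3$ of the Fisher information on $r^2$ available to joint measurements, whereas the best separable ones extract between $0.454$ and $1/2$. For a natural family of priors whose width is a small multiple of $N^{-1/2}$, the gap enters the infidelity at leading order. We also consider tests of $r=0$ against a fixed purity $0<r<1$. For even $N$ we find the exact asymptotic error of the best separable test, provided $r=0$ is to be accepted with a fixed probability below $(2/3)^{3/2}$. The error of the best LOCC test is larger by a factor $e^{\Theta(\sqrt N)}$. Above this threshold, separable tests pay a penalty of the same order.

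---

Copies of an unknown quantum state are usually measured one by one, and all that links the individual measurements is classical communication. In theoretical work this restriction is often replaced by a simpler one: every measurement operator must be a product over the copies. The two restrictions are not equivalent, but for identical qubits one might expect the difference to fade as the sample grows. This paper shows that it need not.

Let us fix the setting. We receive $N\ge2$ copies of $\rho=(\mathbb 1+r\,\vec n\cdot\vec\sigma)/2$, where the unit vector $\vec n$ is uniformly distributed, and we are interested in the purity $r$. If $\rho$ is the reduced state of a bipartite pure state, $r$ quantifies its entanglement, which is maximal at $r=0$ [1]. Bagan, Ballester, Muñoz-Tapia and Romero-Isart [2] found that, for the usual fixed priors, both the optimal joint measurement and a one-step adaptive protocol have fidelity $1-1/(2N)+o(N^{-1})$. They define separable measurements by the product condition, while their protocol uses only classical communication. Does the larger class contain anything better?

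Four classes of protocols will appear. *Joint* measurements are arbitrary Positive Operator Valued Measures (POVMs) on the $N$ copies. *Separable* measurements have only product operators. In an *LOCC* protocol each copy is held by a different party, and the parties operate and communicate for any finite number of rounds, so a copy may be measured weakly and revisited. *Sequential* protocols are LOCC protocols in which each copy is measured once.

That separable measurements can surpass LOCC was discovered by Bennett *et al.* [3]. The closest precedent for identical qubits is the double trine ensemble, which has $N=2$ [4]. For large $N$, the results we know of point the other way. The Gill–Massar bound holds for all separable measurements, and adaptive protocols attain it in regular qubit models [5]. For two known qubit states, numerical bounds based on positive partial transposition lie very close to the performance of sequential protocols [6]. In high dimension, the copy complexity of sequential purity estimation has been characterized [7], and for purity testing even measurements with positive partial transpose do not improve its order of magnitude [8]. We are not aware of an earlier separation on identical qubits that survives the limit $N\to\infty$.

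In the first part of the paper we compute how much information about a small purity joint and LOCC protocols can extract. In the second part we construct a separable measurement that extracts more, and we bound all others. We then derive the consequences for the average fidelity and for hypothesis testing. The constant
$$a_*=(2/3)^{3/2}=0.5443\ldots$$
governs all these results.

We write $\langle\cdots\rangle$ for the average over $\vec n$. All probabilities follow from
$$\langle\rho^{\otimes N}\rangle=2^{-N}\sum_{k\ \rm even}r^kX_k,\qquad X_k=\sum_{i_1<\dots<i_k}\big\langle(\vec n\cdot\vec\sigma_{i_1})\cdots(\vec n\cdot\vec\sigma_{i_k})\big\rangle .\tag{1}$$
Orthogonality of the Pauli matrices gives $2^{-N}{\rm tr}(X_kX_l)=\delta_{kl}\binom Nk/(k+1)$. The probability $p_\chi$ of an outcome of a POVM $\{O_\chi\}$ is a polynomial in $r^2$. The sensitivity to a small purity is therefore measured by the Fisher information
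$$I=\sum_\chi\frac{1}{p_\chi}\left(\frac{\partial p_\chi}{\partial r^2}\right)^2\Bigg|_{r=0}=2^{-N}\sum_\chi\frac{[{\rm tr}(O_\chi X_2)]^2}{{\rm tr}\,O_\chi},$$
with an integral if the outcomes are continuous. By the Schwarz inequality, $I\le2^{-N}{\rm tr}X_2^2=N(N-1)/6$. Since $X_2=(4\vec J^{\,2}-3N)/6$, where $\vec J$ is the total spin, measuring $\vec J^{\,2}$ attains this value. We define the efficiency
$$\eta=\frac{6I}{N(N-1)},$$
and use the superscripts sep, LOCC and seq for the optimum over each class.

Every separable measurement can be refined, with no loss in performance, until its operators are proportional to projectors on product vectors $|\mathbf m\rangle$. An outcome is then a *record* $\mathbf m=(\vec m_1,\dots,\vec m_N)$ of unit Bloch vectors. Let $\mu$ be the distribution of the record at $r=0$. Expectations $\mathsf E$, variances and norms $\|\cdot\|_p$ refer to $\mu$. Completeness reads $2^N\mathsf E|\mathbf m\rangle\langle\mathbf m|=\mathbb 1$, and it implies
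$$\mathsf E\prod_i(1+\vec h\cdot\vec m_i)=1\qquad\text{for all }\vec h\in\mathbb C^3.\tag{2}$$

To each record we attach
$$\vec S=\sum_i\vec m_i,\qquad\vec x=\frac{\vec S}{\sqrt N},\qquad y=|\vec x|^2,\qquad q=\frac1N\sum_i\vec m_i\vec m_i^{\,T}.$$
Note that $q\ge0$ and ${\rm tr}\,q=1$. At purity $r$, the density of the record with respect to $\mu$ is
$$L(r)=\Big\langle\prod_i(1+r\,\vec n\cdot\vec m_i)\Big\rangle=1+\frac{Nr^2}{6}(y-1)+R(r),\tag{3}$$
where $R$ collects the terms of degree four and higher. Since $\mathsf EL(r)=1$,
$$\mathsf Ey=1,\qquad\eta=\frac{N\,{\rm Var}\,y}{6(N-1)}.\tag{4}$$
Thus the task is to make the squared length of $\vec S$ fluctuate as much as possible.

Two estimates valid for every separable measurement will be needed. First, for Hermitian $X$ and $p\ge1$, Jensen's inequality and completeness give $\mathsf E|\langle\mathbf m|X|\mathbf m\rangle|^p\le2^{-N}{\rm tr}|X|^p$. In the maximally mixed state, each component of $2\vec J$ is distributed as a sum of $N$ random signs. Taking $X=X_2$ and using the triangle inequality for Schatten norms, we see that each moment of $y$ is bounded uniformly in $N$ and in the measurement. Taking $p=2$ and the tails of the sum (1), we get
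$$\|L(r)-1\|_2\le Nr^2e^{Nr^2/2},\qquad\|R(r)\|_2\le(Nr^2)^2e^{Nr^2/2}.\tag{5}$$

Second, for every record and $0\le r\le1$,
$$L(r)\ge e^{-ND(r)}\cosh\frac{r|\vec S|}{3},\tag{6}$$
where
$$D(r)=-\frac12\int_{-1}^1dc\,\ln(1+rc)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k+1)}\le r^2 .$$
By continuity it is enough to prove this for $r<1$. Split $\sum_i\ln(1+r\vec n\cdot\vec m_i)$ into its even and odd parts in $\vec n$, called $Y_+$ and $Y_-$. Then $\langle Y_+\rangle=-ND(r)$ and $Y_-=\sum_i{\rm artanh}(r\vec n\cdot\vec m_i)$. Convexity of $\exp$ and of $\ln\cosh$ gives
$$L(r)=\langle e^{Y_+}\cosh Y_-\rangle\ge e^{-ND(r)}\cosh\langle|Y_-|\rangle .$$
By symmetry $\langle\vec n\,Y_-\rangle=\gamma\vec S$, with $\gamma=\int_0^1dc\,c\,{\rm artanh}(rc)\ge r/3$. Hence $\langle|Y_-|\rangle\ge r|\vec S|/3$, and (6) follows.

We can now determine what classical communication achieves. In a sequential protocol, let $\vec S_k$ be the sum of the first $k$ vectors obtained. The next vector $\vec m$ has zero conditional mean under $\mu$, because its POVM is complete. So $|\vec S_k|^2-k$ is a martingale, and its increment $2\vec S_k\cdot\vec m$ has mean square at most $4\mathsf E|\vec S_k|^2=4k$. Summing over $k$ gives $N^2{\rm Var}\,y\le2N(N-1)$, with equality if all copies are measured along a common axis. Therefore
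$$\eta^{\rm seq}=\frac13\qquad\text{for every }N\ge2.\tag{7}$$
The common-axis protocol is the 'greedy' one that Ref. [2] found so poor for a fixed prior. At vanishing purity no sequential protocol improves on it.

For general LOCC we follow the accumulated measurement operator through the protocol, a standard device [3,9]. After any history, this operator equals $p\bigotimes_i(\mathbb 1+\vec u_i\cdot\vec\sigma)$, where $|\vec u_i|\le1$ and $p$ is the probability of that history at $r=0$. Initially all $\vec u_i$ vanish. Each step changes a single $\vec u_i$, by an amount $\vec d$. The operators of the possible continuations add up to the current one, so $\vec d$ has zero conditional mean. The final refinement to $\vec u_i=\vec m_i$ consists of $N$ further steps of this kind. Orthogonality of martingale increments gives $\sum_{\rm steps}\mathsf E|\vec d|^2=N$.

During the protocol put $\vec x=N^{-1/2}\sum_i\vec u_i$ and $v=N^{-1}\sum_i(1-|\vec u_i|^2)$. For fixed $s>0$ consider
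$$W(\vec x,v)=\frac{1}{\sqrt{1+2sv}}\exp\left(-\frac{s|\vec x|^2}{1+2sv}\right).$$
Its derivatives up to third order are bounded on $\mathbb R^3\times[0,1]$. With $\tilde s=s/(1+2sv)$, its Hessian in $\vec x$ satisfies
$$H=W\,(4\tilde s^2\,\vec x\vec x^{\,T}-2\tilde s\,\mathbb 1)\le W\,(4\tilde s^2|\vec x|^2-2\tilde s)\,\mathbb 1=2\,\partial_vW\,\mathbb 1 .$$
In one step $\Delta\vec x=\vec d/\sqrt N$ and $\Delta v=-(2\vec u_i\cdot\vec d+|\vec d|^2)/N$. Here $|\vec d|\le2$ and $|\Delta v|\le2|\vec d|/N$. Taylor's formula thus yields
$$\Delta W=\nabla W\cdot\Delta\vec x+\partial_vW\,\Delta v+\frac{\vec d^{\,T}H\vec d}{2N}+O(|\vec d|^2N^{-3/2}).$$
The terms linear in $\vec d$ have zero mean. The displayed quadratic terms have a nonpositive sum, by the bound on $H$. We add over all steps, from $(\vec x,v)=(0,1)$ to $v=0$, and obtain
$$\mathsf E\,e^{-sy}\le\frac1{\sqrt{1+2s}}+\frac{C_s}{\sqrt N}\qquad({\rm LOCC}).\tag{8}$$
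The constant $C_s$ depends only on $s$, and in particular not on the number of rounds.

Insert $e^{-z}\ge1-z+z^2/2-z^3/6$ and $(1+2s)^{-1/2}\le1-s+3s^2/2$ in (8). This gives
$$\mathsf Ey^2\le3+\frac s3\,\mathsf Ey^3+\frac{2C_s}{s^2\sqrt N}.$$
The third moment is bounded, so we may let $N\to\infty$ and then $s\to0$. Together with (4) and (7), this proves
$$\lim_{N\to\infty}\eta^{\rm LOCC}=\frac13.\tag{9}$$
Markov's inequality and (8), with $s=1/(2\delta^2)$, also give for each fixed $\delta>0$
$$\mu(|\vec x|\le\delta)\le\sqrt e\,\delta+o(1)\qquad({\rm LOCC}),\tag{10}$$
uniformly over protocols. Communication cannot steer $\vec S$ to the origin. For sequential protocols, a bound of the form (10) is contained in the small-ball theorem of Lee, Peres and Smart, and our comparison with $W$ is in the spirit of the control-theoretic approach of Armstrong and Zeitouni [10].

We turn to separable measurements. We shall construct one for which $\vec S$ is *exactly* zero with probability tending to $a_*$.

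Let $N=2M$. Denote by $\overline X$ the average of an operator over permutations and simultaneous rotations of the copies. It is a combination of the projectors $\mathbb 1_j$ on total spin $j=0,\dots,M$. It is determined by the function ${\rm tr}(\overline X\rho^{\otimes N})$, since the operators $\rho^{\otimes N}$ span the permutation-invariant ones.

Let $\Pi_k$ project on $J_z=k\ge0$. This is a sum of projectors on product vectors whose records are *collinear*, that is, lie along one axis. Schur's lemma gives $\overline\Pi_k=\sum_{j\ge k}\mathbb 1_j/(2j+1)$. Comparing the coefficients of each $\mathbb 1_j$, we find
$$\sum_{j\ge l}\mathbb 1_j=(2l+1)\,\overline\Pi_l+2\sum_{k>l}\overline\Pi_k .\tag{11}$$
Consequently, *every nonnegative nondecreasing function of the total spin is a positive mixture of collinear product projectors.*

Now choose unit vectors $\vec b_1,\dots,\vec b_M$ and set
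$$T=\overline{\bigotimes_{i=1}^M(\mathbb 1+\vec b_i\cdot\vec\sigma)\otimes(\mathbb 1-\vec b_i\cdot\vec\sigma)}=\sum_jt_j\mathbb 1_j .$$
The records that make up $T$ consist of antipodal pairs, so they have $\vec S=0$. We call them *balanced*. We claim that $t_j$ is nonincreasing in $j$. With $c_i=\vec n\cdot\vec b_i$, and writing $1-r^2c_i^2=(1-c_i^2)+c_i^2(1-r^2)$, we have
$${\rm tr}(T\rho^{\otimes N})=\Big\langle\prod_{i=1}^M(1-r^2c_i^2)\Big\rangle=\sum_{k=0}^M\pi_k(1-r^2)^k.\tag{12}$$
Here $\pi_k$ is the probability, averaged over $\vec n$, of $k$ successes in independent trials with success probabilities $c_i^2$.

Two copies of $\rho$ are found in the singlet with probability $(1-r^2)/4$. Hence $T=\sum_k\pi_k4^k\,\overline\Sigma_k$, where $\Sigma_k$ projects $k$ given pairs on the singlet. Spin $j$ occurs in $2M$ qubits with multiplicity [11]
$$n_j^{(M)}=\frac{(2j+1)(2M)!}{(M-j)!\,(M+j+1)!}.$$
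Singlets carry no spin, so ${\rm tr}(\mathbb 1_j\Sigma_k)=(2j+1)n_j^{(M-k)}$. The eigenvalue of $4^k\overline\Sigma_k$ on spin $j$ is therefore zero for $j>M-k$, and otherwise equals
$$z_{kj}=4^k\frac{n_j^{(M-k)}}{n_j^{(M)}}=\prod_{l=M-k+1}^M\frac{2\,[\,l(l+1)-j(j+1)\,]}{l(2l-1)}.\tag{13}$$
Each factor is positive and decreases with $j$. Since $t_j=\sum_k\pi_kz_{kj}$, the claim follows.

The operator $\mathbb 1-T/t_0$ is thus a nonnegative nondecreasing function of the spin. By (11),
$$\mathbb 1=\frac{T}{t_0}+\sum_{l=1}^M\frac{t_{l-1}-t_l}{t_0}\Big[(2l+1)\,\overline\Pi_l+2\sum_{k>l}\overline\Pi_k\Big]\tag{14}$$
defines a separable measurement. At $r=0$ it returns a balanced record with probability $a_N=1/t_0$, and a collinear record otherwise.

It remains to choose the axes. A spherical $\ell$-design is a finite set of unit vectors on which every polynomial of degree at most $\ell$ has the same mean as on the sphere. Bondarenko, Radchenko and Viazovska [12] proved that there is a constant $C$ such that an $\ell$-design with $M$ points exists whenever $M\ge C\ell^2$. For large $M$ we let the $\vec b_i$ form a design with $\ell=\lfloor\sqrt{M/C}\rfloor$. Then $\sum_ic_i^2=M/3$ for every $\vec n$, and balanced records have $q=\mathbb 1/3$.

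By Hoeffding's inequality, the $\pi_k$ with $|k-M/3|>M^{2/3}$ add up to at most $2e^{-2M^{1/3}}$. By (13),
$$z_{k0}=\prod_{l=M-k+1}^M\left(1+\frac3{2l-1}\right).$$
This is $O(M^{3/2})$ for all $k$, and it tends to $(3/2)^{3/2}$ uniformly for $|k-M/3|\le M^{2/3}$. We conclude that
$$a_N\to a_* .\tag{15}$$

No separable measurement has a larger limit. To see this, put $\vec h=i\vec g/\sqrt N$ in (2), where $\vec g$ is a centered Gaussian vector with covariance $\theta\mathbb 1$ and $0<\theta<1$. For bounded $\vec g$ the product equals $\exp(i\vec g\cdot\vec x+\vec g^{\,T}q\vec g/2)+o(1)$, uniformly in the record. Both the product and this exponential are bounded in modulus by $e^{|\vec g|^2/2}$, which is integrable because $\theta<1$. Averaging over $\vec g$ gives
$$\mathsf E\,\frac{\exp[-\frac\theta2\,\vec x^{\,T}(\mathbb 1-\theta q)^{-1}\vec x\,]}{\sqrt{\det(\mathbb 1-\theta q)}}=1+o(1).$$
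The integrand is positive. Moreover $\det(\mathbb 1-\theta q)\le(1-\theta/3)^3$ and $\mathbb 1-\theta q\ge(1-\theta)\mathbb 1$. Choosing $\theta=1-\delta$, we obtain for each fixed $0<\delta<1$
$$\mu(|\vec x|\le\delta)\le\left(\frac{2+\delta}3\right)^{3/2}e^{\delta/2}+o(1),\tag{16}$$
uniformly over separable measurements. The first term on the right tends to $a_*$ as $\delta\to0$.

To compute efficiencies we look at the coefficient of $r^4$ in $L$. With $P_k=\sum_i(\vec n\cdot\vec m_i)^k$, Newton's identities express it as $\langle P_1^4-6P_1^2P_2+3P_2^2+8P_1P_3-6P_4\rangle/24$. Using
$$\langle n_\alpha n_\beta n_\gamma n_\epsilon\rangle=\tfrac1{15}(\delta_{\alpha\beta}\delta_{\gamma\epsilon}+\delta_{\alpha\gamma}\delta_{\beta\epsilon}+\delta_{\alpha\epsilon}\delta_{\beta\gamma}),$$
it becomes
$$\frac{N^2}{120}\left[(y-1)^2-4\vec x^{\,T}q\vec x+2\,{\rm tr}\,q^2+\frac{8y-6}N\right].$$
Its expectation must vanish. Hence every separable measurement obeys
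$${\rm Var}\,y=\mathsf E\big[4\vec x^{\,T}q\vec x-2\,{\rm tr}\,q^2\big]-\frac2N.\tag{17}$$
This identity explains the construction. It rewards axes that are aligned with $\vec S$ when $\vec S$ is long, and spread out when $\vec S$ is short. A sequential observer must choose the axes before knowing which case will occur, whereas (14) delivers the axes and $\vec S$ together.

All records of (14) satisfy $\vec x^{\,T}q\vec x=y$, and the collinear ones have ${\rm tr}\,q^2=1$. If $q_b$ is the matrix $q$ of a balanced record, (4) and (17) give
$$\eta=\frac13+\frac{N\,a_N\,(1-{\rm tr}\,q_b^2)}{3(N-1)}.\tag{18}$$
This exceeds $1/3$ as soon as two of the axes are not parallel. For example, $N=4$ and two orthogonal axes give $a_4=1/2$ and $\eta=4/9$.

For odd $N\ge5$ we apply (14) to $N-1$ copies and measure the last one along the resulting $\vec S$. This adds $4(N-1)$ to ${\rm Var}|\vec S|^2$, so it preserves the excess over the sequential value. For $N=3$, three parallel vectors have $L=1+r^2$, and three coplanar vectors at $120^\circ$ have $L=1-r^2/2$. Averaged over rotations and permutations and given weights $1/3$ and $2/3$, they form a separable measurement with $\eta=1/2$.

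Equation (17) also provides an upper bound. Let $1-c$ be the diagonal entry of $q$ along $\vec x$, or along any direction if $\vec x=0$. Then $c\ge0$ and ${\rm tr}\,q^2\ge(1-c)^2+c^2/2$, so
$$4\vec x^{\,T}q\vec x-2\,{\rm tr}\,q^2\le4y-2+4c(1-y)-3c^2\le4y-2+\tfrac43\left(1-\tfrac y4\right)^2.$$
In the last step we replaced $1-y$ by the larger $1-y/4$ and maximized over $c$. Since $\mathsf E(1-y/4)^2=(9+{\rm Var}\,y)/16$, Eq. (17) gives ${\rm Var}\,y\le3-24/(11N)$. We have proved that
$$\frac13<\eta^{\rm sep}\le\frac12+\frac3{22(N-1)}\quad(N\ge3),\qquad\liminf_{N\to\infty}\eta^{\rm sep}\ge\frac13+\frac29a_*>0.454 .\tag{19}$$
The information grows as $N^2$. Comparing with (9), LOCC protocols need asymptotically at least $16\%$ more copies to collect the same amount.

Let us see how this affects the figure of merit of Ref. [2]. With $r=\sin\phi$ and an estimate $\sin\hat\phi$, their fidelity is $\cos(\phi-\hat\phi)$. Let $F$ be its average. We take the prior
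$$w(r)\propto r^2(1-r^2)^{K-2},$$
which describes the qubit of a random pure state in $\mathbb C^2\otimes\mathbb C^K$ [13]. Only the qubit is measured. We put $\tau=N/K$, assume that it is small, and let $N$ and $K$ grow together. Below, $C$ denotes absolute constants.

The best guess without data, $\phi_0$, satisfies $\int dr\,w\sin(\phi-\phi_0)=0$. Call its fidelity $F_0$. We have $w(r)\le CK^{3/2}r^2e^{-Kr^2}$, and $Kr^2$ converges with all its moments to a Gamma variable of shape $3/2$. The moments of order $1/2$, $1$ and $3/2$ of that variable are $2/\sqrt\pi$, $3/2$ and $4/\sqrt\pi$. It follows that $\phi_0=O(K^{-1/2})$, that $1-F_0=O(K^{-1})$, and that
$$\kappa\equiv\int dr\,w\,r^2\sin(\phi-\phi_0)=\frac{1+o(1)}{\sqrt{\pi K^3}}.$$

For each record define
$$(A,B,Z)=\int dr\,w(r)L(r)\,\big(\cos(\phi-\phi_0),\,\sin(\phi-\phi_0),\,1\big).$$
Optimizing the estimate as in [2] gives $F=\mathsf E\sqrt{A^2+B^2}$. Since $\mathsf EA=F_0$ and $0<A\le\sqrt{A^2+B^2}\le Z$,
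$$\mathsf E\frac{B^2}{2Z}\le F-F_0\le\mathsf E\frac{B^2}{2A}.\tag{20}$$
Let $G=\kappa N(y-1)/6$, so that $\mathsf EG^2=\kappa^2I$. Equations (3) and (5), the bound on $w$ and the bounded moments of $y$ imply
$$\|B-G\|_2\le\frac{C\tau^2}{\sqrt K},\qquad\|G\|_4\le\frac{C\tau}{\sqrt K},\qquad\|Z-1\|_2\le C\tau .$$
By (6), $L\ge1-Nr^2$, whence $A\ge1-C\tau$. This bounds the right side of (20) by $\mathsf EG^2/2+C\tau^3/K$. On the left side we use
$$B^2/Z\ge2GB-G^2Z=G^2+2G(B-G)-G^2(Z-1)$$
and the Schwarz inequality, which give the lower bound $\mathsf EG^2/2-C\tau^3/K$. Uniformly over refined separable measurements, then,
$$N(F-F_0)=\frac{\eta\,\tau^3}{12\pi}+O(\tau^4)+o(1).$$
With (9) and (19), we conclude that *if $N/K$ tends to a sufficiently small $\tau>0$,*
$$\liminf_{N\to\infty}N\,(F^{\rm sep}-F^{\rm LOCC})\ge\frac{a_*\tau^3}{54\pi}-C\tau^4>0.\tag{21}$$
Both infidelities are $O(1/N)$, so the gap is a nonvanishing fraction of them. There is no conflict with [2], where the prior is held fixed and the region $r\lesssim N^{-1/2}$ loses all its weight.

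The reader may wonder whether the effect requires a purity that shrinks with $N$. It does not. Suppose we must decide between $r=0$ and a given $r>0$, and that we must accept $r=0$ with probability at least $a$ when it is true. We fix $0<a<1$. Let $\beta(a,r)$ be the least probability of accepting $r=0$ when the purity is $r$. By discarding acceptances at random, we may assume that the first probability equals $a$. Then (6) and Jensen's inequality show that any separable test errs with probability at least
$$a\,e^{-ND(r)}\cosh\big(r\xi\sqrt N/3\big),\tag{22}$$
where $\xi$ is the mean of $|\vec x|$ under $\mu$, conditional on acceptance.

If $a<a_*$ and $N$ is even and large, we perform (14) and accept balanced records with probability $a/a_N$. The error is $a$ times the quantity (12). In the power series of $\sum_i\ln(1-r^2c_i^2)$, the design reproduces all terms of $-ND(r)$ up to degree $\ell$. Hence, for every $\vec n$,
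$$\Big|\sum_{i=1}^M\ln(1-r^2c_i^2)+ND(r)\Big|\le\frac{Mr^{\ell}}{1-r^2}.\tag{23}$$
The right side tends to zero, so the test meets the bound (22) with $\xi=0$. *For fixed $a<a_*$ and $r_0<1$, as $N\to\infty$ through even values,*
$$\beta^{\rm sep}(a,r)=a\,e^{-ND(r)}\,[1+o(1)]\qquad\text{uniformly for }0<r\le r_0 .\tag{24}$$
A single measurement is asymptotically optimal for all these purities.

For LOCC, take $\delta=a/4$ in (10). For large $N$ the records with $|\vec x|\le a/4$ have weight at most $a/2$, so $\xi\ge a/8$. *For each $0<a<1$, all sufficiently large $N$ and all $0<r\le1$,*
$$\beta^{\rm LOCC}(a,r)\ge a\,e^{-ND(r)}\cosh\big(ar\sqrt N/24\big).\tag{25}$$
If $a>a_*$, the same reasoning applies to every separable test. Indeed, by (16) there is a $\delta>0$ such that eventually $\mu(|\vec x|\le\delta)\le(a+a_*)/2$. Then $\xi\ge\delta(a-a_*)/(2a)$.

The order $\sqrt N$ in these bounds is exact for fixed $0<r<1$. Measure the copies along the points of an $N$-point design with $\ell$ of order $\sqrt N$. As in (23), $Y_+=-ND(r)+o(1)$ for all $\vec n$. Also
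$$\max_{\vec n}|Y_-|\le\sum_{k\ \rm odd}\frac{r^k}k\Big|\sum_i\vec m_i^{\otimes k}\Big|,$$
with the Euclidean norm on tensors. The signs of the $\vec m_i$ are independent and unbiased under $\mu$, so the right side has mean at most $\sqrt N\,{\rm artanh}\,r$. We accept when it does not exceed $\sqrt N({\rm artanh}\,r)/(1-a)$. By Markov's inequality this has probability at least $a$, and accepted records have $L\le e^{-ND(r)+O(\sqrt N)}$. *For fixed $0<r<1$ we therefore have*
$$\beta^{\rm LOCC}=e^{-ND(r)+\Theta(\sqrt N)}\quad(0<a<1),\qquad\beta^{\rm sep}=e^{-ND(r)+\Theta(\sqrt N)}\quad(a_*<a<1),\tag{26}$$
where $\Theta(\sqrt N)$ lies between two positive multiples of $\sqrt N$. Together with (24), this shows that $a_*$ is a sharp threshold.

The endpoint $r=1$ deserves a comment, since it amounts to telling a maximally entangled state from a product state by measuring one side. Here $e^{-ND(1)}=(2/e)^N$, and (23) is of no use. Instead we divide the sphere into $M$ cells of equal area and diameter at most $\varepsilon=7/\sqrt M$, which is always possible [14]. We draw each $\vec b_i$ independently and uniformly from its own cell, and average $T$ over this choice. Then $c_i^2$ in (12) is replaced by its mean over cell $i$. These means still add up to $M/3$, so (14) and (15) remain valid.

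At $r=1$, the $i$th factor in (12) is the cell mean of $f^2$, where $f(\vec b)=|\vec n\times\vec b|$. The cell means of $\ln f^2$ add up to $-ND(1)$, so it suffices to compare the logarithm of the mean with the mean of the logarithm. On a cell where $f_{\min}\ge\varepsilon$, the function $\ln f^2$ varies by at most $2\varepsilon/f_{\min}$. By Hoeffding's lemma, the difference is at most $\varepsilon^2/(2f_{\min}^2)$, and hence at most $2\varepsilon^2$ times the cell mean of $f^{-2}$. These terms add up to $O(\ln M)$. The other cells lie in $\{f\le2\varepsilon\}$. They contribute at most $M$ times the normalized integral of $-\ln f^2$ over that set, which is again $O(\ln M)$. Thus, for $a<a_*$ and large even $N$,
$$\beta^{\rm sep}(a,1)\le N^{O(1)}(2/e)^N,\qquad\beta^{\rm LOCC}(a,1)\ge\frac a2\,e^{a\sqrt N/24}\,(2/e)^N.\tag{27}$$

To summarize, separable measurements and classical communication remain inequivalent on arbitrarily many copies of one qubit. On the maximally mixed state, a separable measurement can make the observed Bloch vectors cancel with a probability tending to $(2/3)^{3/2}$, and no higher limit is possible. Under LOCC that probability tends to zero. For an isotropic direction, this yields at least $36\%$ more Fisher information at zero purity in the large $N$ limit, a leading-order gain in fidelity for the narrow priors of (21), and a superpolynomially smaller testing error when the acceptance probability is below the threshold.

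Several questions are left open. We have confined $\eta^{\rm sep}$ asymptotically to the interval $[0.454,0.5]$, but we have not determined its limit. We have not treated the borderline case $a=a_*$. Nor have we decided whether the two classes have different error exponents when both errors of the test must decay exponentially.

---

[1] A. Acín, R. Tarrach and G. Vidal, Phys. Rev. A **61**, 062307 (2000).

[2] E. Bagan, M. A. Ballester, R. Muñoz-Tapia and O. Romero-Isart, arXiv:quant-ph/0505083; see also Phys. Rev. Lett. **95**, 110504 (2005).

[3] C. H. Bennett *et al.*, Phys. Rev. A **59**, 1070 (1999).

[4] A. Peres and W. K. Wootters, Phys. Rev. Lett. **66**, 1119 (1991); W. K. Wootters, Int. J. Quantum Inf. **4**, 219 (2006); E. Chitambar and M.-H. Hsieh, Phys. Rev. A **88**, 020302(R) (2013).

[5] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[6] J. Calsamiglia, J. I. de Vicente, R. Muñoz-Tapia and E. Bagan, arXiv:1004.5522.

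[7] J. Lee and C. Wadhwa, arXiv:2609.40248.

[8] O. Akresh and J. Beckey, arXiv:2608.27217.

[9] M. Koashi, F. Takenaga, T. Yamamoto and N. Imoto, arXiv:0709.3196; M. Kleinmann, H. Kampermann and D. Bruß, Phys. Rev. A **84**, 042326 (2011).

[10] J. R. Lee, Y. Peres and C. K. Smart, arXiv:1405.5980; S. N. Armstrong and O. Zeitouni, arXiv:1402.2402.

[11] J. I. Cirac, A. K. Ekert and C. Macchiavello, Phys. Rev. Lett. **82**, 4344 (1999).

[12] A. Bondarenko, D. Radchenko and M. Viazovska, Ann. Math. **178**, 443 (2013).

[13] K. Życzkowski and H.-J. Sommers, J. Phys. A **34**, 7111 (2001).

[14] E. A. Rakhmanov, E. B. Saff and Y. M. Zhou, Math. Res. Lett. **1**, 647 (1994).
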